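# Sorting Noisy Data with a Smaller Additive Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Minimum Feedback Arc Set in the Random Edge Flipping model of Makarychev, Makarychev and Vijayaraghavan. Each edge of an arbitrary acyclic graph is flipped with a probability $\varepsilon$ bounded below $1/2$ by a fixed margin. An adversary may then undo flips and add correctly oriented edges. Their algorithm finds a solution of cost $(1+\delta)OPT+O_\delta(n\log^5 n\log\Delta(\log\log n)^3)$, where $\Delta$ is the average degree.

For the same model, we give a randomized algorithm with additive term $O(\delta^{-1}n\log^3 n\log\Delta(\log\log n)^2)$. If the graph is not modified after the flips, we remove all factors of $\log n$: the additive term is $O(n)$ for fixed $\delta$ and $\varepsilon$. Unless $NP\subseteq BPP$, a linear term is necessary for small $\delta$. Assuming also the Unique Games Conjecture, it cannot be attained against the general adversary.

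**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms

**Keywords:** feedback arc set, noisy sorting, semi-random model, approximation scheme

## 1. INTRODUCTION

Given a list of pairwise comparisons, some of them wrong, we would like to find a ranking that contradicts as few of them as possible. This is the Minimum Feedback Arc Set problem (FAS).

**Definition 1.1** *An edge of a directed graph is backward in a vertex ordering if its head precedes its tail, and forward otherwise. The cost of an ordering is its number of backward edges. FAS asks for an ordering of minimum cost. We denote this minimum by $OPT$.*

FAS is NP-hard [Kar72], and Seymour [Sey95] gave an $O(\log n\log\log n)$ approximation for it. The Unique Games Conjecture rules out a constant factor [GMR08]. A recent preprint [Ope26] gives constant-factor NP-hardness for the vertex version.

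Makarychev, Makarychev and Vijayaraghavan [MMV13] showed that FAS is much easier when the errors are random, even if the set of compared pairs is arbitrary. Their main theorem gives a solution of cost

$$(1+\delta)OPT+O_\delta\big(n\log^5 n\,\log\Delta_0\,(\log\log n)^3\big),\tag{1}$$

where $\Delta_0$ is the average degree before the noise. This bound is trivial unless the average item takes part in more than $\log^5 n$ comparisons.

**Question 1** *How small can the additive term be? Is a constant number of comparisons per item enough?*

### 1.1 Semi-random Models

The answer depends on what the adversary may do after seeing the noise.

**Definition 1.2 (Random Edge Flipping Model)** *Start with an arbitrary simple acyclic graph $G_0=(V,E_0)$ on $n$ vertices and a topological ordering $\pi$. Put each edge into a set $E_R$ independently with probability $\varepsilon$, and reverse the edges of $E_R$. We distinguish three adversaries.*

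1. *The passive adversary does nothing further.*
2. *The un-flipping adversary restores the direction of any subset of $E_R$.*
3. *The general adversary deletes any reversed edges and adds any edges that are forward in $\pi$.*

Each adversary can simulate the previous one. Bound (1) holds against the general adversary. Throughout the paper, $0<\varepsilon\le\varepsilon_0$ for an arbitrary fixed $\varepsilon_0<1/2$, and hidden constants may depend on $\varepsilon_0$. For the input graph $G=(V,E)$ we write $\Delta=2+2|E|/n$.

### 1.2 Our Results

**Informal Theorem 1** *Against the general adversary, a randomized polynomial-time algorithm w.h.p. finds a solution of cost at most*
$$(1+\delta)OPT+O\big(\delta^{-1}n\log^3 n\,\log\Delta\,(\log\log n)^2\big).$$

See Theorem 2.2. If the adversary does not increase the number of edges, the additive term improves on (1) by a factor of $\log^2 n\log\log n$. In all cases it improves by at least $\log n\log\log n$, because $\log\Delta=O(\log n)$.

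**Informal Theorem 2** *Against the passive adversary, a deterministic polynomial-time algorithm w.h.p. finds a solution of cost at most*
$$(1+\delta)OPT+O\big(\delta^{-1}n\log\min\{\Delta,1/(\delta\varepsilon)\}\big).$$
*Against the un-flipping adversary, the same bound holds with $|E_R|/(1-\varepsilon)$ in place of $OPT$.*

See Theorem 3.1. For fixed $\varepsilon$ and $\delta$ the additive term is $O(n)$. So with the passive adversary we get a purely multiplicative $1+\delta$ approximation for every $G_0$ whose average degree exceeds a constant depending on $\varepsilon$ and $\delta$.

**Informal Theorem 3** *Fix a rational $\varepsilon$ and assume $NP\not\subseteq BPP$. Against the passive adversary, cost $(1+c)OPT+cn$ cannot be achieved in polynomial time for some $c>0$. Under the Unique Games Conjecture, cost $O(OPT+n)$ cannot be achieved against the general adversary.*

See Theorems 4.1 and 4.2. For the passive adversary, with $\varepsilon$ fixed and $\delta$ fixed and small, the optimal additive term is therefore $\Theta(n)$. We do not determine the optimal term for the general adversary. We also leave open whether $(1+\delta)OPT+O(n)$ is achievable against the un-flipping adversary.

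### 1.3 Related Work on Noisy Sorting

When all pairs are compared, FAS has a PTAS [KMS07], and Braverman and Mossel [BM08] solve randomly flipped instances exactly. See [GLLP25] for fast approximate sorting in that setting. Mao, Weed and Rigollet [MWR18] treat randomly sampled pairs. Yang, Chen, Orecchia and Ma [YCOM24] study top-$K$ selection in the Bradley–Terry–Luce model with an adversary who adds comparisons.

For arbitrary pairs, Hazan, Kale and Shalev-Shwartz [HKS12] predict $m$ comparisons with regret $O(\sqrt{mn\log^3 n})$ against the best ordering. Their predictions need not come from an ordering, so they do not give a feedback arc set. We know of no published improvement of (1).

### 1.4 Techniques

The algorithm of [MMV13] uses an SDP to identify most of the wrong edges and passes the remaining graph to Seymour's algorithm. Every wrong edge missed by the SDP is charged Seymour's factor.

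Our first algorithm uses their SDP and their idea of a union bound over compressed SDP solutions. It exploits the fact that splitting a set of vertices requires few mistakes across only *one* balanced cut of $\pi$. If the set cannot be split cheaply, a second SDP, with vectors of length at most one, finds a correction that gains much more than its description length. We alternate corrections and splits.

The corrections are in the spirit of weak regularity [FK99, AN06] and Occam's razor [BEHW87]. They are encoded by random hyperplanes [GW95, Cha02]. The splits adapt region growing [LR99, Sey95, ENRS00].

Our second algorithm is combinatorial. A greedy algorithm finds an ordering with prescribed bounds on the number of backward edges at each vertex, if one exists [KP18, BM25]. We estimate these bounds from the observed degrees. At constant degree, some estimates fail and block the greedy algorithm. We show that it can always be unblocked by removing a connected set of logarithmic size, taken from a family of polynomial size. Exhaustive search on such sets is reminiscent of Beck's algorithm for the local lemma [Bec91].

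## 2. THE GENERAL ADVERSARY

Let $F$ and $B$ be the sets of forward and backward edges of $G$ with respect to $\pi$. For a set $T$ of unordered pairs, $F(T)$ and $B(T)$ count the forward and backward edges lying on these pairs. Let $\mathrm{rev}(A)=\{(v,u):(u,v)\in A\}$. For a numerical function $f$, we write $f(S)$ for its sum over $S$. Let $d(v)$ be the total degree of $v$ in $G_0$. Put

$$\rho=2\varepsilon_0<1,\qquad \lambda=\rho^{-1/2}>1,\qquad L=\lceil\log_2 n\rceil,\qquad \ell=\log_2\Delta .$$

The following restates the general adversary as in [MMV13].

**Definition 2.1** *The random family $SR(G_0,\varepsilon)$ consists of all directed graphs $G$ on $V$ with $F\supseteq E_0\setminus E_R$ and $B\subseteq\mathrm{rev}(E_R)$. A pair of vertices carries at most one edge in each direction.*

**Theorem 2.2** *There is a randomized algorithm with expected polynomial running time and the following property. For every $G_0$, $\pi$ and $\varepsilon\le\varepsilon_0$, with probability $1-O(1/n)$ over $E_R$, given any $G\in SR(G_0,\varepsilon)$ and $\delta\in(0,1)$, it returns an ordering of cost at most*
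$$(1+\delta)OPT+O(N/\delta),\qquad\text{where } N=n\log^3 n\,\log\Delta\,(\log\log n)^2 .$$

**Remark 2.3** *Taking the best result over $\delta=2^{-1},\dots,2^{-L}$ gives cost $OPT+O(\sqrt{N\cdot OPT}+N)$.*

We may assume that $n$ is large and $\delta\ge1/n$, since otherwise every ordering satisfies the bound. Set

$$J=\lceil\log_2(4L)\rceil,\qquad D=LJ^2,\qquad K=L^{2/3},\qquad\gamma=\delta/D .$$

**Predictors and sketches.** A *predictor* is a tournament $h$ on $V$, not necessarily transitive. It *keeps* the edges of $E\cap h$ and *rejects* the other edges. Let $\mathrm{err}(h)$ be the number of rejected edges, and let $W(h)$ be the set of pairs on which $h$ disagrees with $\pi$. Then

$$\mathrm{err}(h)=|B|+F(W(h))-B(W(h)).\tag{2}$$

Fix in advance an arbitrary tournament $h_*$ on $V$.

**Definition 2.4** *A sketch of length $q$ on a nonempty set $U\subseteq V$ consists of strings $\alpha_u,\beta_u\in\{0,1\}^q$ for $u\in U$ and an integer $\tau\in[0,q]$. We identify it with the set $Q$ of ordered pairs $(u,v)$ of distinct vertices of $U$ such that $\alpha_u$ and $\beta_v$ differ in at most $\tau$ positions. Its size is $|U|(q+L)$.*

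*Applying $Q$ to a predictor $h$ reverses every $(v,u)\in h$ for which $(u,v)\in Q$. The resulting decrease of $\mathrm{err}(h)$ is the gain of $Q$.*

**LP Relaxation.** The algorithm maintains a predictor $h$ and an ordered partition of $V$ into *pieces*. Let $\kappa(v)$ be the sum of $q+L$ over the sketches applied so far on sets containing $v$. Thus $\kappa(V)$ is the total size of the applied sketches.

For $v$ in a piece $U$, let $\mathrm{out}_U(v)$ count the edges from $v$ to $U$, and let $\mathrm{rej}_U(v)$ count the rejected ones among them. The current weight of $v$ is

$$\mu(v)=C\Big(\kappa(v)+\frac{K\ell}{\gamma}+\gamma\,\mathrm{rej}_U(v)+\frac{\mathrm{out}_U(v)}{\Delta}\Big),$$

where $C$ is a sufficiently large constant. Let $LP(U)$ be the minimum of $\sum y(u,v)$, summed over the kept edges $(u,v)$ inside $U$, subject to the following constraints for all $u,v,w\in U$:

$$\begin{gathered}
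y(u,u)=0,\qquad y(u,v)\ge0,\qquad y(u,v)+y(v,u)\le1,\\
y(u,w)\le y(u,v)+y(v,w),\\
\sum_{z\in U}\mu(z)\big(y(u,z)+y(z,u)\big)\ge\mu(U)/3 .
\end{gathered}$$

**Algorithm.**

> **Input:** a directed graph $G$ and a parameter $\delta$.
> **Output:** an ordering of $V$.
>
> 1. Apply the sketch of Lemma 2.6 to $h_*$, obtaining $h=h_0$. Start with the single piece $V$.
> 2. While some piece $U$ has at least six vertices:
>    - If $LP(U)>\mu(U)$, *correct*: apply the sketch of Lemma 2.7 to $h$. If that procedure fails, stop and return any ordering.
>    - Otherwise, *split*: replace $U$ by the ordered partition of Lemma 2.8.
> 3. Order each piece arbitrarily and return the concatenation.

**Analysis.** Call a set of unordered pairs *$k$-simple* if it has one of the following forms:

1. $\{\{u,v\}:(u,v)\in Q,\ \pi(u)>\pi(v)\}$, for a sketch $Q$ of size at most $k$;
2. $W(h)$, where $h$ arises from $h_*$ by applying sketches of total size at most $k$;
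3. the part of such a $W(h)$ lying between disjoint sets $P,P'$ with $(|P|+|P'|)L\le k$.

We use four lemmas, which are proved in Sections 2.1–2.5.

**Lemma 2.5** *There is a constant $c$ such that, with probability $1-O(1/n)$, every $G\in SR(G_0,\varepsilon)$ satisfies:*

*(a) $B(T)\le\rho F(T)+ck$ for every integer $k\ge L$ and every $k$-simple set $T$;*

*(b) $|B|\le OPT+c\sum_v\big(1+\ln(1+d(v))\big)$.*

**Lemma 2.6** *Assume (a). In expected polynomial time we can find a sketch on $V$ of size $\kappa_0=O(nL^2\ell)$ whose application to $h_*$ gives a predictor $h_0$ with*
$$\mathrm{err}(h_0)\le|B|+k_0,\qquad k_0=O\Big(K\gamma|B|+\frac{nL^2\ell}{K\gamma}\Big).$$

**Lemma 2.7** *Assume (a). If a piece $U$ has $|U|\ge6$ and $LP(U)>\mu(U)$, then in expected polynomial time we can find a sketch on $U$ whose gain is at least $K$ times its size.*

**Lemma 2.8** *If $LP(U)\le\mu(U)\le n^3$, then in polynomial time we can find an ordered partition $U_1,\dots,U_t$ of $U$, with $t\ge2$, such that the number of kept edges going from a later part to an earlier part is at most*
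$$O(J^2)\sum_i\mu(U_i)\ln\frac{\mu(U)}{\mu(U_i)} .$$

PROOF OF THEOREM 2.2. Assume (a) and (b). There are fewer than $n$ splits. The corrections have total size at most $|E|$, since each lowers $\mathrm{err}(h)$ by at least its size. So there are polynomially many steps, and $\mu(V)\le n^3$ throughout.

Let $h$ be the final predictor and $\kappa$ the final value of $\kappa(V)$. By (2) and (a), $\mathrm{err}(h)\ge|B|-c\kappa$. Hence
$$K(\kappa-\kappa_0)\le\mathrm{err}(h_0)-\mathrm{err}(h)\le k_0+c\kappa .$$
Since $K\ge2c$ for large $n$,
$$\kappa\le2\kappa_0+2k_0/K.\tag{3}$$

Consider the potential $\Phi=\sum_U\mu(U)\ln\mu(U)\ge0$, where the sum is over the pieces. Initially,
$$\Phi=O(L)\big(\kappa_0+nK\ell/\gamma+\gamma\,\mathrm{err}(h_0)\big).$$
A correction $Q$ on $U$ reduces the number of rejected edges in $U$. So it raises $\mu(U)$ by at most $C\cdot\mathrm{size}(Q)$, and raises $\Phi$ by at most $O(L)\,\mathrm{size}(Q)$. A split increases no vertex weight, so it lowers $\Phi$ by at least the sum in Lemma 2.8. Therefore the number of kept edges made backward by all the splits is

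$$O(D)\big(\kappa+nK\ell/\gamma+\gamma\,\mathrm{err}(h_0)\big).\tag{4}$$

Once two vertices are separated, the predictor never changes on that pair. Hence each backward edge of the output is rejected by $h$, or is counted in (4), or is one of the $O(n)$ edges inside the final pieces. Using $\mathrm{err}(h)\le|B|+k_0$, inequality (3) and $K\le D$, we bound the cost by

$$\begin{aligned}
&|B|+O\Big(D\gamma|B|+\frac{Dk_0}{K}+DnL^2\ell+\frac{DKn\ell}{\gamma}\Big)\\
&\qquad=(1+O(\delta))|B|+O\Big(n\ell L^3J^2+\frac{n\ell L^{8/3}J^4}{\delta}\Big).
\end{aligned}$$

The last term is $O(N/\delta)$, and (b) gives $|B|\le OPT+O(nL)$. Rescaling $\delta$ by a constant finishes the proof. □

### 2.1 Proof of Lemma 2.5

For $e\in E_0$, let $X_e=1$ if $e\in E_R$, and $X_e=-\rho$ otherwise. For every $G\in SR(G_0,\varepsilon)$, the quantity $B(T)-\rho F(T)$ is at most the sum of $X_e$ over the edges of $E_0$ lying on $T$.

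Since $\varepsilon_0-\rho(1-\varepsilon_0)<0$, there is a constant $\theta>0$ with $\varepsilon_0e^\theta+(1-\varepsilon_0)e^{-\theta\rho}\le1$. Then $\mathbb E e^{\theta X_e}\le1$ for all $\varepsilon\le\varepsilon_0$. Let $\mathcal T$ be any family fixed before $E_R$ is drawn. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,

$$B(T)\le\rho F(T)+(\ln|\mathcal T|+t)/\theta\quad\text{for all }T\in\mathcal T\text{ and all }G.\tag{5}$$

A sketch of size $k$ has a self-delimiting encoding of $O(k)$ bits. So there are $e^{O(k)}$ sets that are $k$-simple, and this family does not depend on $E_R$. Applying (5) with $t=k$ for each $k\ge L$ proves (a).

For (b), let $T_\sigma$ be the set of edges of $G_0$ that are backward in an ordering $\sigma$, viewed as pairs. The cost of $\sigma$ in $G$ is at least $|B|-B(T_\sigma)+F(T_\sigma)$.

The sets $T_\sigma$ correspond to acyclic orientations of $G_0$. It is well known that there are at most $\prod_v(1+d(v))$ of these. Indeed, two distinct orientations with equal out-degrees differ on a directed cycle, so an acyclic orientation is determined by its out-degrees. Apply (5) to this family with $t=n$, and take $\sigma$ optimal. □

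### 2.2 Sketching SDP Solutions

In this subsection, $w_{uv}=\langle\bar a_u,\bar b_v\rangle\in[0,1]$ for distinct $u,v\in U$. All vectors have squared length at most $M$, where $M\ge1$. Let $A$ be a set of ordered pairs of distinct vertices of $U$. Both constructions below take expected time polynomial in $n$ and the sketch lengths.

**Lemma 2.9** *Let $0\le t'<t\le1$. We can find a sketch $Q$ of length $O(M^2\ell/(t-t')^2)$ such that all but at most $|A|/\Delta$ pairs of $A$ satisfy*
$$w_{uv}\ge t\Rightarrow(u,v)\in Q,\qquad w_{uv}\le t'\Rightarrow(u,v)\notin Q .$$

PROOF. Pad the $\bar a_u$ in one new coordinate and the $\bar b_v$ in another, so that all squared lengths equal $M$. Let $\alpha_u$ and $\beta_v$ record the sides of $q$ random hyperplanes on which $\bar a_u$ and $\bar b_v$ lie.

One hyperplane separates $\bar a_u$ and $\bar b_v$ with probability $f(w_{uv})$, where $f(w)$ is the angle $\arccos(w/M)$ measured in half-turns. We have $f'\le-1/(4M)$. Set $\tau=\lfloor q(f(t)+f(t'))/2\rfloor$. By Hoeffding's inequality, a given pair is an exception with probability at most $\exp(-q(t-t')^2/(32M^2))$. This is at most $1/(2\Delta)$ for a suitable $q$ of the stated order.

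By Markov's inequality, a trial succeeds with probability at least $1/2$. We repeat until one does. □

**Lemma 2.10** *Let $A=A^+\cup A^-$ and $g\in(0,1)$. We can find sketches $Q_i$ of lengths $q_i$, and numbers $p_i>0$, such that $\sum p_i\le1$, $\sum p_iq_i=O(M^2\ell/g)$, and*
$$\begin{aligned}
\sum_ip_i|Q_i\cap A^+|&\ge w(A^+)-g|A^+|-|A|/\Delta,\\
\sum_ip_i|Q_i\cap A^-|&\le\lambda w(A^-)+|A|/\Delta .
\end{aligned}$$

PROOF. Let $t_i=\lambda^{-i/2}$, and let $I$ be the least index with $t_I\le g$. For $1\le i\le I$, put $p_i=t_{i-1}-t_i$ and take $Q_i$ from Lemma 2.9 with thresholds $t_{i+1}<t_i$. Then $p_iq_i=O(M^2\ell/t_i)$, and these bounds form a geometric series with sum $O(M^2\ell/g)$.

For every $w\in[0,1]$, telescoping gives
$$\sum_{i:\,t_i\le w}p_i\ge w-g,\qquad\sum_{i:\,t_{i+1}<w}p_i\le\lambda w .$$
Sum the first inequality over $A^+$ and the second over $A^-$. Exceptional pairs contribute at most $\sum_i p_i|A|/\Delta\le|A|/\Delta$ to each. □

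### 2.3 Proof of Lemma 2.6

By [MMV13, Lemma 2.5], there are two sequences of $n$ vectors, each of squared length $L$, such that the $i$-th vector of the first and the $j$-th vector of the second have inner product $\mathbf 1(i>j)$. So their SDP, given below, is a relaxation of FAS. Here $x_{uv}=\langle\bar a_u,\bar b_v\rangle$ indicates that $u$ precedes $v$.

$$\min\ x(\mathrm{rev}(E))\quad\text{subject to}\quad \|\bar a_u\|^2=\|\bar b_u\|^2=L,\quad x_{uv}\ge0,\quad x_{uv}+x_{vu}=1\quad(u\ne v).$$

As usual, we ignore numerical errors in solving SDPs. An optimal solution has $x(\mathrm{rev}(F))+x(\mathrm{rev}(B))\le|B|$, that is,
$$x(\mathrm{rev}(F))\le x(B).\tag{6}$$

For the analysis only, apply Lemma 2.10 with $w=x$, $M=L$, $A^+=B$, $A^-=\mathrm{rev}(F)$ and $g=K\gamma<1$. Property (a), for simple sets of the first form, gives
$$|Q_i\cap B|\le\rho|Q_i\cap\mathrm{rev}(F)|+cn(q_i+L).$$
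Multiplying by $p_i$ and summing, we get
$$x(B)\le\rho\lambda\,x(\mathrm{rev}(F))+g|B|+O(nL^2\ell/g).$$
Since $\rho\lambda<1$, this and (6) imply $x(\mathrm{rev}(F))=O(g|B|+nL^2\ell/g)$.

The algorithm takes the sketch $Q$ of Lemma 2.9 with $w=x$, thresholds $1/3<2/3$, and $A=E\cup\mathrm{rev}(E)$. It has size $O(nL^2\ell)$ and at most $n$ exceptions.

If $h_0$ rejects a forward edge $(u,v)$, then $(v,u)\in Q$ or $(u,v)\notin Q$. Barring exceptions, both cases imply $x_{vu}>1/3$. Hence $F(W(h_0))\le3x(\mathrm{rev}(F))+n$, and the lemma follows from (2). □

### 2.4 Proof of Lemma 2.7

Every sketch so far was applied on a set that contains $U$ or is disjoint from it. So $\omega=\kappa(v)+K\ell/\gamma\ge12$ is the same for all $v\in U$. Since $|U|\ge6$,
$$\mu(v)\le C(\omega+2|U|)\le C\omega|U|/3\le\mu(U)/3 .$$
We can therefore divide $U$ into a $\pi$-prefix $P$ and a $\pi$-suffix $P'$, each of weight at least $\mu(U)/3$. Let $T$ be the part of $W(h)$ between $P$ and $P'$.

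The function $y(u,v)=\mathbf 1(u\in P',\,v\in P)$ is feasible for the LP and has value $B(T)$. Hence $B(T)>\mu(U)$. Restricting the applied sketches to $U$ shows that $T$ is $\kappa(U)$-simple. By (a) and $1/\rho=\lambda^2$,

$$F(T)-\lambda B(T)\ge(\lambda^2-\lambda)\mu(U)-O(\kappa(U)).\tag{7}$$

Let $A^+$ be the set of rejected edges inside $U$. Let $A^-$ be the set of reverses of kept edges inside $U$. With $w_{uv}=\langle\bar a_u,\bar b_v\rangle$, solve

$$\max\ w(A^+)-\lambda w(A^-)\quad\text{subject to}\quad\|\bar a_u\|,\|\bar b_u\|\le1,\quad w_{uv}\ge0 .$$

The one-dimensional solution $w_{uv}=\mathbf 1(u\in P)\mathbf 1(v\in P')$ has value $F(T)-\lambda B(T)$. Apply Lemma 2.10 to an optimal solution, with $M=1$ and $g=\gamma$. The gain of $Q_i$ equals $|Q_i\cap A^+|-|Q_i\cap A^-|$. Let $m_U$ be the number of edges inside $U$. By (7) and $L\le1/\gamma$,

$$\begin{aligned}
\sum_ip_i\big(\mathrm{gain}(Q_i)-K\,\mathrm{size}(Q_i)\big)\ \ge\ &(\lambda^2-\lambda)\mu(U)\\
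&-O\Big(\kappa(U)+\frac{K\ell|U|}{\gamma}+\gamma|A^+|+\frac{m_U}{\Delta}\Big).
\end{aligned}$$

The expression inside $O(\cdot)$ equals $\mu(U)/C$, and the hidden constant does not depend on $C$. For large $C$ the right-hand side is positive. So one of the $Q_i$ has the required gain, and we find it by testing them all. □

### 2.5 Proof of Lemma 2.8

Let $y$ be an optimal LP solution. Let $\nu(v)$ be $\mu(v)$ plus the total $y$-length of the kept edges inside $U$ incident to $v$. Then $\nu(U)\le3\mu(U)$.

For $s\in U$, consider the out-ball $\{v:y(s,v)\le r\}$ and the in-ball $\{v:y(v,s)\le r\}$. At $r=1/12$, suppose that their intersection has weight $\phi\mu(U)$. The last LP constraint gives $\phi/6+1-\phi\ge1/3$, so $\phi\le4/5$. One of the two balls therefore has weight at most $0.9\mu(U)$. Fix that direction for $s$.

We maintain a set $R$ of remaining vertices, initially $U$. Let $\mathrm{Ball}(s,r)$ be the ball in the chosen direction, intersected with $R$. Put $r_j=(1-j/J)/12$. We run phases $j=1,\dots,J$. In phase $j$, we remove a ball as long as some $s\in R$ satisfies

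$$\nu(\mathrm{Ball}(s,r_j))\ge2^{-2^j}\nu(U).\tag{8}$$

To choose the ball, divide $[r_j,r_{j-1}]$ into $2^j$ intervals of length $\xi=1/(12J2^j)$. By (8), on one of them, say $[r,r+\xi]$, the $\nu$-weight of the ball grows by a factor of at most two.

Suppose that $s$ uses out-balls, and take a uniformly random radius in this interval. A kept edge $(u,v)$ inside $R$ leaves the ball with probability at most $y(u,v)/\xi$, and only if $u\in\mathrm{Ball}(s,r+\xi)$. So for some radius, the number of kept edges from the ball $S$ to $R\setminus S$ is at most
$$2\nu(S)/\xi=24J2^j\nu(S).$$
Remove $S$ from $R$ and make it a part, placed immediately after all vertices still in $R$. For in-balls, we count entering edges and place $S$ immediately before these vertices.

Every removed set has $\mu(S)\le0.9\mu(U)$. Balls only shrink, so once phase $j-1$ ends, its condition (8) stays false. Hence a set removed in phase $j\ge2$ also has $\mu(S)\le3\cdot2^{-2^{j-1}}\mu(U)$. Together these bounds give
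$$\ln(\mu(U)/\mu(S))=\Omega(2^j)$$
for every set removed in phase $j$.

After phase $J$ the set $R$ would be empty, because $\nu(s)\ge1>2^{-2^J}\cdot3n^3$. So some phase removes $\mu$-weight at least $\mu(U)/J$. Stop after the first such phase $j$, and make $R$ a part if it is nonempty.

At most $72J2^j\mu(U)$ kept edges go backward between the parts. The parts removed in phase $j$ alone contribute $\Omega(2^j\mu(U)/J)$ to the sum in the lemma. There are at least two parts, since a removed ball has weight at most $0.9\mu(U)$. □

## 3. A LINEAR ADDITIVE TERM

In this section the adversary is passive or un-flipping. So $G$ and $G_0$ have the same underlying undirected graph $H$, which is independent of the noise. Put $m=|E|$ and $\Lambda=\ln\min\{\Delta,1/(\delta\varepsilon)\}$.

**Theorem 3.1** *There is a deterministic polynomial-time algorithm that takes $G$, $\varepsilon\le\varepsilon_0$ and $\delta\in(0,1)$ and has the following property. For every $G_0$, with probability $1-O(1/n)$ over $E_R$:*

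*(a) if the adversary is passive, its output has cost at most $(1+\delta)OPT+O(n\Lambda/\delta)$;*

*(b) for every choice of the un-flipping adversary, its output has cost at most $\frac{1+\delta}{1-\varepsilon}|E_R|+O(n\Lambda/\delta)$.*

**Remark 3.2** *The exponent of the running time is an absolute constant. Knowledge of $\varepsilon$ is not needed: try all positive multiples of $\varepsilon_0n^{-4}$ up to $\varepsilon_0$ and keep the best ordering. Rounding $\varepsilon$ up to this grid changes the distribution of $E_R$ by at most $n^{-2}$ in total variation.*

Define
$$\eta=\max\{\delta^2\varepsilon,1/\Delta\},\qquad s(v)=\eta\,d(v)+\ln(e/\eta),\qquad\beta=\frac{6}{\delta(1-2\varepsilon_0)} .$$
The inequality $\ln x\le x-1$ at $x=\eta(1+d(v))$ gives the first bound below. The second is immediate.
$$s(v)\ge1+\ln(1+d(v)),\qquad s(V)\le2\delta^2\varepsilon m+O(n\Lambda).\tag{9}$$

A nonempty set $S$ is *connected* if $H[S]$ is connected. It is *small* if it is connected and $s(S)\le\ln n$. For $S\subseteq U$, the *price* of $S$ in $U$ is the optimal cost of $G[S]$ plus the number of edges from $U\setminus S$ to $S$. This is the cost of putting $S$ first among the vertices of $U$.

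Let $b(v)$ be the number of edges of $B$ with head $v$. We estimate it from the out-degree $\mathrm{out}(v)$ in $G$ in two ways:
$$a_1(v)=\frac{\varepsilon\,(\mathrm{out}(v)-\varepsilon d(v))}{1-2\varepsilon},\qquad a_2(v)=\frac{\varepsilon\,\mathrm{out}(v)}{1-\varepsilon}.$$
Note that $a_1(V)=\varepsilon m$ and $a_2(V)=\varepsilon m/(1-\varepsilon)$.

**Algorithm.** We run the following procedure with $a=a_1$ and with $a=a_2$, and return the better ordering.

> **Input:** a directed graph $G$ and estimates $a(v)$.
> **Output:** an ordering of $V$.
>
> 1. Let $U=V$.
> 2. While some singleton or small set $S\subseteq U$ has price at most $a(S)+4\beta s(S)$, append an optimal ordering of $G[S]$ to the output and delete $S$ from $U$.
> 3. Append the components of $H[U]$ one at a time. Order the small ones optimally and the others arbitrarily.

**Analysis.** We use three lemmas, which are proved in Section 3.1. Let $d^+(v)$ and $d^-(v)$ be the out-degree and in-degree of $v$ in $G_0$. Write the numbers of edges of $E_R$ that leave and enter $v$ in $G_0$ as $\varepsilon d^+(v)+X_v$ and $\varepsilon d^-(v)+Y_v$. Put $Z(v)=|X_v|+|Y_v|$.

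**Lemma 3.3** *The sum of $e^{-s(S)}$ over all connected sets $S$ is at most $n$.*

**Lemma 3.4** *With probability at least $1-2/n$, we have $Z(S)\le\frac6\delta(s(S)+\ln n)$ for $S=V$ and for every connected $S$.*

**Lemma 3.5** *Let $r(v)=\max\{0,b(v)-a(v)\}$. Suppose that $r(S)\le\beta(s(S)+\ln n)$ for $S=V$ and for every connected $S$. Then the procedure returns an ordering of cost at most $a(V)+6\beta s(V)$.*

PROOF OF THEOREM 3.1. By Lemma 3.3 there are at most $n^2$ small sets. We can list them by adding one adjacent vertex at a time. Each has at most $\ln n$ vertices, so dynamic programming over subsets orders it optimally in polynomial time.

Assume the events of Lemmas 2.5 and 3.4. With the passive adversary,
$$b(v)=\varepsilon d^+(v)+X_v,\qquad\mathrm{out}(v)=(1-2\varepsilon)d^+(v)+\varepsilon d(v)-X_v+Y_v .$$
Hence $b(v)-a_1(v)\le Z(v)/(1-2\varepsilon)$. With the un-flipping adversary,
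$$b(v)\le\varepsilon d^+(v)+X_v,\qquad\mathrm{out}(v)\ge(1-\varepsilon)d^+(v)-X_v .$$
Hence $b(v)-a_2(v)\le Z(v)/(1-\varepsilon)$.

In either case Lemma 3.5 applies with the corresponding estimate $a$. By (9), the cost is at most
$$a(V)+O(\delta\varepsilon m+n\Lambda/\delta).$$

We may assume $\delta\le1/48$. Since $\sum_vX_v=|E_R|-\varepsilon m$, Lemma 3.4 gives $\varepsilon m\le|E_R|+12s(V)/\delta$. By (9),
$$\varepsilon m\le(1+48\delta)|E_R|+O(n\Lambda/\delta).$$
After rescaling $\delta$, this proves (b).

With the passive adversary, Lemma 2.5(b) and (9) also give $|E_R|=|B|\le OPT+c\,s(V)$. So for small $\delta$,
$$\varepsilon m\le(1+O(\delta))OPT+O(n\Lambda/\delta).\tag{10}$$
After rescaling $\delta$, this proves (a). □

By (10), the additive term in (a) is $O(\delta\,OPT)$ once $\varepsilon\Delta$ exceeds a large multiple of $\delta^{-2}\log(1/(\delta\varepsilon))$. This gives the purely multiplicative guarantee mentioned in the introduction.

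### 3.1 Proofs

PROOF OF LEMMA 3.3. Let $f_k(v)$ be the sum of $e^{-s(S)}$ over all subtrees of $H$ rooted at $v$ of depth at most $k$, where $S$ is the vertex set of the subtree. We show by induction that $f_k(v)\le\eta$. This is clear for $k=0$. Decomposing a tree at its root gives
$$f_{k+1}(v)\le e^{-s(v)}\prod_{u\sim v}(1+f_k(u))\le e^{-s(v)+\eta d(v)}\le\eta .$$
Every connected set has a spanning tree, so the sum in the lemma is at most $\eta n\le n$. □

PROOF OF LEMMA 3.4. Let $\xi_e$ be the indicator of $e\in E_R$. By choosing signs, we write $Z(S)$ as the maximum of $4^{|S|}$ sums of the form $\sum_ec_e(\xi_e-\varepsilon)$. Here $|c_e|$ is at most the number of endpoints of $e$ in $S$. Thus $|c_e|\le2$ and $\sum_e c_e^2\le2d(S)$.

For $|t|\le1$ we have $\mathbb Ee^{t(\xi_e-\varepsilon)}\le e^{\varepsilon(e^t-1-t)}\le e^{\varepsilon t^2}$. Therefore
$$\mathbb Ee^{\delta Z(S)/2}\le4^{|S|}e^{\delta^2\varepsilon d(S)/2}\le e^{2s(S)} .$$
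By Markov's inequality, $\delta Z(S)/2$ exceeds $3s(S)+2\ln n$ with probability at most $e^{-s(S)}/n^2$. Sum this over the connected sets and $V$, using Lemma 3.3. □

PROOF OF LEMMA 3.5. We first show that all components of $H[U]$ are small when Step 2 ends. Suppose not. Let $w$ be the $\pi$-first vertex of $U$ whose component $S$ in $H[\{u\in U:\pi(u)\le\pi(w)\}]$ is not small. Such a vertex exists, since the last vertex of a non-small component of $H[U]$ qualifies.

The set $A=S\setminus\{w\}$ is a possibly empty union of components $A_i$ of $H[\{u\in U:\pi(u)<\pi(w)\}]$. Each $A_i$ is small, since otherwise its last vertex would contradict the choice of $w$.

No edge of $F$ enters $A_i$ from $U\setminus A_i$: its tail would precede $w$ and so would belong to $A_i$. Ordering $A_i$ by $\pi$ thus shows that its price is at most $b(A_i)\le a(A_i)+r(A_i)$. Step 2 could not remove $A_i$, so $r(A_i)>4\beta s(A_i)$. Summing gives $r(A)\ge4\beta s(A)$.

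On the other hand, $S$ is connected and $s(S)>\ln n$, so $r(S)\le2\beta s(S)$. Subtracting, we get
$$r(w)\le2\beta s(w)-2\beta s(A).$$
Every edge of $F$ from $U$ to $w$ starts in $A$. Hence the price of $\{w\}$ is at most
$$b(w)+|A|\le a(w)+r(w)+s(A)\le a(w)+2\beta s(w).$$
So Step 2 could still remove $w$, a contradiction.

It follows that Step 3 orders $G[U]$ optimally, at cost at most $b(U)\le a(U)+r(U)$. Adding the prices paid in Step 2, the total cost is at most $a(V)+4\beta s(V)+r(V)$. Finally, $r(V)\le2\beta s(V)$ because $s(V)\ge n$. □

## 4. HARDNESS RESULTS

In this section $\varepsilon\in(0,1/2)$ is a fixed rational number.

### 4.1 The Passive Adversary

**Theorem 4.1** *Unless $NP\subseteq BPP$, there is a constant $c=c(\varepsilon)>0$ such that no randomized polynomial-time algorithm achieves cost $(1+c)OPT+cn$ against the passive adversary with probability at least $2/3$ for every $G_0$.*

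PROOF. We make Karp's reduction [Kar72] robust to noise by copying vertices, a device also used in [BRS16]. Vertex Cover in cubic graphs is NP-hard to approximate within some constant greater than one [AK00]. Let $\Gamma$ be a cubic graph on $p$ vertices with minimum cover size $\tau\ge p/2$. Fix a small $\zeta>0$. The constants $t$ and $k\ge2$ are chosen below.

For each vertex $v$ of $\Gamma$ and each $i\le t$, create an edge $v_i^+\to v_i^-$. For each ordered adjacent pair $(u,v)$ and all $i,j\le t$, add a *connector* from $u_i^+$ to $v_j^-$. It consists of $2^k$ directed paths of length $k$ with new internal vertices. The resulting graph $G_0$ is acyclic. Flip its edges at random, and call the index $(v,i)$ *active* if its edge is flipped.

Choose $t\ge1/\varepsilon$ so that a vertex has fewer than $(1-\zeta)\varepsilon t$ active indices with probability at most $\zeta$. A connector has no intact path with probability at most $\exp(-(2-2\varepsilon)^k)$. Its expected number of completely reversed paths is $(2\varepsilon)^k$. Choose $k$ so that both quantities are at most $\zeta/(3t^2)$.

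Call $v$ *bad* if it has fewer than $(1-\zeta)\varepsilon t$ active indices, or if some connector starting at a vertex $v_i^+$ has no intact path. By Chernoff bounds, the following hold with probability $1-o(1)$:

- at most $3\zeta p$ vertices are bad;
- at most $2\zeta p$ paths are completely reversed;
- a fixed minimum cover has at most $(1+\zeta)\varepsilon t\tau$ active indices.

Delete one edge of each completely reversed path, and the edges of the active indices of this cover. A remaining cycle would have to contain the edges of active indices of two adjacent vertices, which is impossible. Hence $OPT\le(1+5\zeta)\varepsilon t\tau$.

Now take any ordering, of cost $z$. Mark $(v,i)$ if its edge is backward, or if some edge of a connector starting at $v_i^+$ is backward. At most $z$ indices are marked. Two adjacent vertices that are not bad cannot both have an unmarked active index, since this would give a cycle of forward edges.

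So the bad vertices, together with the vertices whose active indices are all marked, form a cover of size at most
$$3\zeta p+\frac{z}{(1-\zeta)\varepsilon t}.$$
We have $n=O_{\varepsilon,\zeta}(p)$. If $z\le(1+c)OPT+cn$ with $c$ small enough, the cover has size $(1+O(\zeta))\tau$. For small $\zeta$ this implies $NP\subseteq BPP$. □

### 4.2 The General Adversary

**Theorem 4.2** *Assume the Unique Games Conjecture and $NP\not\subseteq BPP$, and let $C\geq1$ be a constant. No randomized polynomial-time algorithm has the following guarantee: for every $G_0$ and $\pi$, with probability $1-o(1)$ over $E_R$, on every $G\in SR(G_0,\varepsilon)$ it achieves cost $C(OPT+n)$ with probability at least $2/3$.*

PROOF. Guruswami, Manokaran and Raghavendra [GMR08] prove the following under the conjecture. For every $\zeta>0$, it is NP-hard to distinguish weighted directed graphs whose minimum feedback arc set has at most a $\zeta$ fraction of the weight from those where it has at least a $1/2-\zeta$ fraction.

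Choose integers $t\ge18C$ and $z>\max\{6C,2\varepsilon^{-t}\}$. After rounding weights, it is hard to distinguish multigraphs in which this fraction is at most $1/z$ (YES instances) from those in which it is at least $1/3$ (NO instances).

Take such a multigraph, with $p$ vertices and $m_0$ edges. Replace each edge by $R=tp+m_0$ copies. Call the result $\Gamma$, and let $m=Rm_0$. Construct $G$ as follows.

- For every vertex $u$ of $\Gamma$, create *hubs* $u_1,\dots,u_t$.
- For every edge $e=(u,v)$ of $\Gamma$, create a vertex $w_e$ with edges $u_i\to w_e\to v_i$ for all $i\le t$.
- Create $m$ sinks, each with an edge from every hub.

Then $n\le3m$. Also, $OPT$ equals $t$ times the optimum of $\Gamma$. Indeed, $G$ contains $t$ edge-disjoint subdivisions of $\Gamma$. Conversely, it suffices to delete the out-edges of $w_e$ for each $e$ in a feedback arc set of $\Gamma$.

So in a NO instance every ordering costs at least $tm/3$. In a YES instance,
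$$C(OPT+n)\le Ctm/z+3Cm<tm/3 .$$

It remains to show that the adversary can generate $G$ in a YES instance. Fix an optimal ordering of $\Gamma$. Let $\pi$ list the hubs in this order, with copies consecutive. For each forward edge $e$, place $w_e$ right after the hubs of its tail. Put all other vertices last and call them *spare*. There are at least $m$ spare vertices.

At most $m_0/z$ of the original edges are backward. To each such edge $(u,v)$ assign $zR$ spare vertices, disjointly. Give each assigned vertex incoming edges from $v_1,\dots,v_t$. These are the only edges of $G_0$.

An assigned vertex has all its edges flipped with probability $\varepsilon^t\ge2/z$. So with probability at least $1-m_0e^{-R/4}=1-o(1)$, every backward original edge $(u,v)$ has at least $R$ such vertices. The adversary picks $R$ of them and adds the forward edges from $u_1,\dots,u_t$ to each. They become the vertices $w_e$ for the copies of $(u,v)$.

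She turns every other spare vertex into a sink, by undoing its flips and adding edges from all hubs. Finally, she adds the edges at $w_e$ for all forward $e$. The result lies in $SR(G_0,\varepsilon)$ and is isomorphic to $G$.

If the vertices of $G_0$ are named at random, this result is a uniformly random relabeling of $G$. So running the algorithm on a random relabeling of $G$ distinguishes YES instances from NO instances. □
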